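\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\fail}{\texttt{Fail}}
\DeclareMathOperator{\rot}{rot}

\title{Simulating Coin-Tossing Population Protocols by Symmetric Deterministic Ones in $O(T+\log n)$ Parallel Time with $o(\log\log n)$ Extra Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population protocol runs on $n$ anonymous nodes that meet in uniformly random pairs. In the \emph{symmetric deterministic} model there are no coins and no distinction between the two participants. Many fast protocols use an initiator, a responder and a fresh coin in every interaction, and removing these features has required a separate design and analysis for each protocol.

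We give one transformation for all protocols whose transition probabilities are multiples of $1/A$, for a constant $A$. Given $\lceil\log\log n\rceil$, it turns a protocol with $s$ states into a symmetric deterministic protocol with $s\log^{o(1)}n$ states. For polynomially bounded $T$, the new protocol reproduces $T$ units of parallel time within $O(T+\log n)$ units, up to total variation distance $O(n^{-1/4})$. A protocol that stabilizes correctly with probability $1$ keeps this property. The transformation never inspects the simulated protocol, and we prove that no transformation of this kind has both vanishing error and a constant factor in the number of states. A constant factor does suffice if every node starts with a random seed of constant size.
\end{abstract}

\section{Introduction}

A population protocol~\cite{AADFP} is executed by $n$ nodes, each holding a state from a finite set $S$. In every \emph{step} a scheduler picks a uniformly random pair of nodes, and the two nodes update their states. \emph{Parallel time} is the number of steps divided by $n$. A configuration is \emph{stable} if its outputs are valid and no sequence of interactions can change them. A protocol is \emph{always correct} if it reaches a stable configuration with probability $1$. Following Ben-Nun et al.~\cite{BKKP}, we write $\langle T,s\rangle$ for parallel time $T$ with $s$ states.

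\paragraph{Symmetry and coins.}
The literature uses several versions of this model. In a \emph{randomized} protocol with coin range $A$, a step is described by an \emph{instruction} $(u,v,a)$, which consists of an initiator $u$, a responder $v\ne u$ and a coin $a\in[A]=\{1,\dots,A\}$. The instructions are independent and uniform, and the transition function has the form $S\times S\times[A]\to S\times S$. The case $A=1$ is the usual model with ordered pairs. A \emph{symmetric deterministic} protocol is a function $f:S\times S\to S$, and nodes in states $p,p'$ move to $f(p,p')$ and $f(p',p)$. We ask how much time and memory it costs to pass from the first version to the second.

The generic way to do so is by a \emph{filter}. This is a symmetric deterministic protocol in which all nodes start in the same state, and in which every interaction of $u$ and $v$ has an \emph{outcome} determined by their two states. The interaction is either \emph{silent} or \emph{emits} one instruction, $(u,v,a)$ or $(v,u,a)$. Nodes in equal states cannot choose an initiator, so their interaction is silent. To simulate a protocol with $s$ states, the nodes run a filter with $g$ states and apply the protocol's transition whenever an instruction is emitted. The result is a symmetric deterministic protocol with $sg$ states. If the emitted instructions are close to independent and uniform, then every analysis of the original protocol applies to it.

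\paragraph{Previous work.}
Bournez et al.~\cite{BCCK} showed that symmetric protocols compute the same predicates as general ones. Their simulation concerns computability, and does not preserve the distribution of executions. Alistarh et al.~\cite{AAEGR} introduced the \emph{synthetic coin}, where a node reads the parity of its partner's number of interactions. It is the standard justification for assuming coins; see, for example, Kosowski and Uzna\'nski~\cite{KU}. It is not a generic transformation, however, since the simulated protocol can compute the same parities and predict every coin. Nor can a node simply pause to collect better coins, because pauses distort the schedule.

Efficient symmetric protocols have therefore been built individually. Sudo et al.~\cite{Sudo} gave a symmetric variant of their leader election protocol. Ben-Nun et al.~\cite{BKKP} gave a symmetric $\langle O(\log^{3/2}n),O(\log n)\rangle$ protocol for exact majority. Their clock uses the power of two choices~\cite{ABKU}, and they identify symmetric tie-breaking as the main difficulty in implementing it. Their solution uses the two input colors, so it is specific to majority. The later $\langle O(\log n),O(\log n)\rangle$ majority protocol of Doty et al.~\cite{DEGSSU} has asymmetric transitions. A related difficulty is that of delaying the start of a protocol, for which Doty and Eftekhari~\cite{DE} proved an impossibility result when nothing is known about $n$. We know of no earlier filter that preserves the distribution of executions.

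\paragraph{Our results and techniques.}
Our main result, Theorem~\ref{thm:main}, is a filter for any constant $A$ with
\[
2^{O(\sqrt{\log\log n}\,\log\log\log n)}=\log^{o(1)}n
\]
states, which depends on $n$ only through $\lceil\log\log n\rceil$. For any fixed $c$, its first $n^c$ instructions are within total variation distance $O(n^{-1/4})$ of independent uniform ones. After $O(\log n)$ parallel time it emits at a constant rate. Thus, for polynomially bounded $T$, a randomized $\langle T,s\rangle$ protocol becomes a symmetric deterministic $\langle O(T+\log n),s\log^{o(1)}n\rangle$ protocol. The transformation preserves always-correctness and time bounds that hold with probability $1-n^{-\Omega(1)}$. We make no claim about expected time.

In particular, for nonuniform protocols with polylogarithmically many states and running time between logarithmic and polynomial, neither constant-range coins nor ordered pairs save more than a constant factor in such time bounds. For majority we obtain an always correct symmetric protocol with optimal time $O(\log n)$ and $(1+o(1))\log\log n$ bits per node.

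In Section~\ref{sec:warm} we build a filter with a \emph{constant} number of states whose instructions are almost perfect after a warm-up of $O(\log n)$ parallel time (Theorem~\ref{thm:warm}). With constant-size random seeds it needs no warm-up. It draws randomness from the identities of partners in silent interactions. With constant memory a constant fraction of the nodes have run out of randomness at any time, and they may not pause. They reuse old randomness through a linear code, in which any dependency among the coins forces an unlikely number of cycles in the schedule.

The warm-up is a real obstacle, since the instructions emitted during it may ruin the simulation. In Section~\ref{sec:barrier} we prove that no filter with a bounded number of states has vanishing error from its first instruction, whatever its speed (Theorem~\ref{thm:barrier}). The reason is that such a filter could never change its rate of emission, which is initially zero.

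In Section~\ref{sec:cold} we overcome this barrier with a gate that raises the rate from zero to a constant while treating all pairs alike. Each decision of the gate reads one bit from a shuffled pool spread over the nodes. By the power of two choices, $O(\log\log n)$ pool bits per node suffice, and these can be stored in $o(\log\log n)$ bits of memory.

\subsection{Preliminaries}

Logarithms written $\log$ are binary. We fix an integer $c\ge2$, on which hidden constants may depend, and assume that $n$ is large. Probabilistic statements concern only the first $n^{c+1}$ steps. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-c})$.

A broadcast takes $O(n\log n)$ steps w.o.p.~\cite{AAE}. We fix $t_0=\Theta(n\log n)$ such that w.o.p.\ every node interacts at least $\ln n$ times in every window of $t_0$ steps. We apply Chernoff bounds to dependent events whose conditional probabilities are bounded, by comparison with independent ones. If such a bound itself holds only w.o.p., we stop the process when it first fails. The \emph{drift} of a quantity is its expected change in the next step, given the past.

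\begin{lemma}\label{lem:drift}
Let $Y_t$ be determined by the first $t$ steps and change by at most $n^{-0.99}$ per step. With probability $1-n^{-\omega(1)}$ the following holds for all $a$, all $\eta\ge n^{-0.44}$ and all $t\le t'$. If between $t$ and $t'$ the drift is at most $-\eta/n$ whenever $Y>a$, then
\[
Y_{t'}\le\max\{a,\;Y_t-\eta(t'-t)/(2n)\}+n^{-0.44}.
\]
\end{lemma}

\begin{proof}
By Azuma's inequality and a union bound, on every interval of $m$ steps the change of $Y$ exceeds the sum of the drifts by at most $n^{-0.45}(1+m/n)$. Apply this from just after the last time at which $Y\le a$, or from $t$ if there is no such time.
\end{proof}

We often apply the lemma repeatedly, and call this \emph{halving}. Suppose that $b\ge n^{-0.4}$ and that the drift is $-\Omega(Y/n)$ whenever $Y>b/2$. Then an upper bound on $Y$ halves every $O(n)$ steps until it reaches $b$, and $Y\le b$ from then on.

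\section{A Constant-State Filter with a Warm-Up}\label{sec:warm}

We call the filter of this section the \emph{extractor}. For later use we allow any coin range $A\le\log n$, and the hidden constants in this section do not depend on $A$.

Choose a prime $q$ with $4A+2<q\le8A+4$. To \emph{execute} a symbol $z\in\F_q$ for $(u,v)$ is to emit $(u,v,z)$ if $z\in[A]$, to emit $(v,u,-z)$ if $-z\in[A]$, and to be silent otherwise. Put
\[
R=10(c+1),\qquad \kappa=2c+2,\qquad k=5\kappa,\qquad B=100\Lambda,\qquad Q=q^{2kB},
\]
where the integer constant $\Lambda$ is chosen in Lemma~\ref{lem:dry}. A \emph{seed} is a vector $x=(x[1],\dots,x[k])$ with entries in $\F_q^2$, and $\rot(x)=(x[2],\dots,x[k],x[1])$. We identify $\Z_Q$ with the set of lists of $B$ seeds by an arbitrary bijection.

\paragraph{States.}
A node has the following fields, all initially zero or empty:
\begin{itemize}
\item its number of interactions, capped at $5$, and a \emph{type} in $\Z_6$;
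\item a \emph{label} in $\Z_Q$;
\item a current seed $x_u$ and a \emph{stock} of at most $B$ further seeds;
\item at most one \emph{ticket}, which is an element of $\F_q$;
\item an \emph{accumulator} in $\Z_Q$ and the number of terms in it.
\end{itemize}

\paragraph{The state transition function.}
In its first interaction a node takes as its type the partner's capped number of earlier interactions. This interaction is silent and has no effect on the remaining fields. Now let $u$ and $v$ both have types. We say that $u$ \emph{leads} $v$ if $\mathrm{type}(v)-\mathrm{type}(u)\in\{1,2\}$. There are two kinds of steps.

In a \emph{ticket step}, one node $u$ leads the other node $v$ and holds a ticket $\tau$.
\begin{itemize}
\item The ticket is discarded. The symbol executed for $(u,v)$ is $\tau$ if the types differ by $1$, and $\tau+(q-1)/2$ if they differ by $2$.
\item If the step is silent, then $u$ takes a \emph{sample}: it adds the label of $v$ to its accumulator. The $R$th term causes a \emph{refill}, in which the accumulator replaces the stock and is cleared.
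\end{itemize}

Every other interaction is a \emph{mixing step}.
\begin{itemize}
\item Each participant with a nonempty stock removes a seed from it and makes this its current seed.
\item The \emph{output} of the step is $(z,z')=x_u[1]-x_v[1]$, where $u$ is the leading node if there is one. The symbol $z$ is executed for $(u,v)$. If $u$ leads, then $z'$ becomes its ticket.
\item The current seeds become $\rot(2x_u+x_v)$ and $\rot(x_u+2x_v)$.
\item If the types are equal, both labels are replaced by their sum. If the types differ by $3$, both labels increase by $1$.
\end{itemize}

Executing $z$ for $(u,v)$ is the same as executing $-z$ for $(v,u)$, so the rules are symmetric. Since $(q-1)/2>2A$, every ticket gives a silent step with at least one of the two types that its holder leads.

\paragraph{Analysis.}
We first show that the labels are a good source of randomness. They are a many-valued version of the synthetic coin of~\cite{AAEGR}.

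\begin{lemma}\label{lem:labels}
There are an absolute constant $\alpha>0$ and a step $t_1=O(n\log n)$, with $t_1\ge t_0$, such that the following holds w.o.p.\ from $t_1$ on. All nodes have types, each type has at least $\alpha n$ nodes, and for every nontrivial character $\chi$ of $\Z_Q$, the average of $\chi$ over the labels of any one type has modulus at most $n^{-0.2}$.
\end{lemma}

\begin{proof}
At every step between $n$ and $2n$, each of the six counter values is held by $\Omega(n)$ nodes in expectation. Changing one step alters these counts by at most $4$, so they are $\Omega(n)$ w.o.p. Each such step therefore creates a node of any given type with probability $\Omega(1)$. This gives $\alpha$, and all nodes have types by step $t_0$.

Consider a type with $N$ nodes, and let the type that differs from it by $3$ have $N'$ nodes. Let $Z$ be the sum of $\chi$ over the labels of the first type, and let $\omega=\chi(1)$. After $t_0$, the drift of $Z$ is
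\[
\tbinom n2^{-1}Z\bigl(Z-N+N'(\omega-1)\bigr)+O(1/n).
\]
Put $Y=|Z|^2/N^2\le 1$. We have $\operatorname{Re}Z-N\le-N(1-Y)/2$ and $1-\operatorname{Re}\omega\ge Q^{-2}$. Hence the drift of $Y$ is at most
\[
-\frac{2\alpha}{n}\,Y\,(1-Y+Q^{-2})+O(n^{-2}).
\]
Here $Q$ is at most polylogarithmic. By Lemma~\ref{lem:drift} with $a=1/4$, a lasting bound $Y\le1-\delta$ improves within $O(n)$ steps to $Y\le\max\{1/2,1-2\delta-Q^{-2}\}$. Starting from $\delta=0$, we get $Y\le1/2$ after $O(n\log Q)$ steps. Halving then gives $Y\le n^{-0.4}$. A union bound covers all types and characters.
\end{proof}

A given node leads in a given step with probability at least $4\alpha/n$. Among the steps in which it leads, mixing steps and ticket steps alternate. A ticket step yields a sample with conditional probability at least $\alpha$, whatever the ticket is. Call a refill, and each of its seeds, \emph{clean} if all of its samples were taken after $t_1$. By Chernoff bounds, there is $t_2=t_1+O(n\log n)$ such that w.o.p.\ every node takes $2R$ samples between $t_1$ and $t_2$. From then on, every seed in a stock is clean.

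Next we study the nodes that run out of seeds. Divide the steps after $t_2$ into \emph{blocks} $1,2,\dots$ of $\Lambda n$ steps. A \emph{cell} is a pair $(u,i)$ of a node and a block. It is \emph{dry} if the stock of $u$ is empty before or after some step of block $i$. Let $\Gamma$ be the following multigraph on the dry cells with $i\ge2$. A \emph{time edge} joins $(u,i)$ to $(u,i+1)$. An \emph{interaction edge} joins $(u,i)$ to $(v,i)$ for each mixing step of $u$ and $v$ in block $i$. The \emph{cycle rank} of a connected multigraph is its number of edges minus its number of vertices, plus one.

\begin{lemma}\label{lem:dry}
If $\Lambda$ is a large enough constant, then w.o.p.\ every component of $\Gamma$ has fewer than $\ln n$ vertices and cycle rank less than $\kappa$.
\end{lemma}

\begin{proof}
Condition on the types, and take $\Lambda$ large compared with $\kappa$, $R$ and $1/\alpha$. Call a cell \emph{bad} if in its block its node has at least $B/2$ interactions, or takes fewer than $R$ samples. If neither $(u,i-1)$ nor $(u,i)$ is bad, then $u$ has a refill in block $i-1$ and uses fewer than $B$ seeds in the two blocks. So $(u,i)$ is not dry.

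Fix $m\le\lceil\ln n\rceil$ cells, and condition on the pairs chosen in at most $m+\kappa$ given steps. Call the other steps \emph{free}. If all $m$ cells are dry, then among these cells and their predecessors, some $j\ge m/4$ are bad for the same reason. There are at most $2\cdot4^m$ choices of this set and of the reason. Note that $m+\kappa\le(4+\kappa)j$.

The first reason requires at least $25\Lambda j-(m+\kappa)\ge12\Lambda j$ free steps that involve the $j$ cells. The expected number is at most $2\Lambda j$, so this has probability $e^{-\Omega(\Lambda j)}$.

For the second reason, except with probability $e^{-\Omega(\alpha\Lambda j)}$, the nodes lead at least $2\alpha\Lambda j$ times in these cells. By alternation, at least $\alpha\Lambda j/2$ of those steps are free ticket steps. Except with probability $e^{-\Omega(\alpha^2\Lambda j)}$, they yield at least $\alpha^2\Lambda j/4\ge Rj$ samples. Hence the $m$ cells are all dry with conditional probability at most $4^{m+1}e^{-\beta\Lambda m}$, for an absolute constant $\beta>0$.

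We now count subgraphs of $\Gamma$ that consist of a tree on $m$ cells and $r\le\kappa$ more interaction edges. There are at most $n^{c+1}$ roots and $4^m$ shapes of the tree. A tree edge is one of two time edges, or is specified by a node and a step, in which the required pair is chosen with probability $\binom n2^{-1}$. It thus contributes a factor of at most $2+3\Lambda\le5\Lambda$. Each additional edge contributes at most $3\Lambda m^2/n$. For large $\Lambda$, the expected number of subgraphs is at most
\[
n^{c+1}(20\Lambda)^m\,4^{m+1}e^{-\beta\Lambda m}\,(3\Lambda m^2/n)^r
\le n^{c+1}e^{-(2c+1)m}(3\Lambda m^2/n)^r .
\]
A component with at least $\ln n$ vertices contains such a subgraph with $m=\lceil\ln n\rceil$ and $r=0$. A smaller component of cycle rank at least $\kappa$ contains one with $r=\kappa$, because its time edges form a forest and can all be put in the spanning tree. Both have probability $O(n^{-c})$.
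\end{proof}

Fix the configuration at $t_1$, the participants of the later mixing steps, the times of the refills, and the values of the refills that are not clean. The output $o_g$ of a mixing step $g>t_1$ is then an affine function of the clean seeds, which we regard as variables. Let $t_3=t_2+(\lceil\ln n\rceil+2)\Lambda n$. The next proof uses the mixing matrix in the way diffusion layers are used in the analysis of block ciphers~\cite{DR}.

\begin{lemma}\label{lem:indep}
Suppose that all seeds in stocks are clean after $t_2$, and that the conclusion of Lemma~\ref{lem:dry} holds. If a combination $\sum_g\gamma_go_g$ with $\gamma_g\in\F_q$ is a constant function, then $\gamma_g=0$ for all $g>t_3$.
\end{lemma}

\begin{proof}
Suppose that the last step $g^*$ with $\gamma_{g^*}\ne0$ is after $t_3$. Consider the mixing steps in $(t_1,g^*]$. Join two consecutive mixing steps of a node by a \emph{wire} if the node carries its seed from one to the other. Its stock is then empty in between, so all cells along a wire are dry.

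We express the combination in terms of ever earlier seeds. At a step $g$ of $u$ and $v$, let $w_u,w_v\in\F_q^k$ be the coefficient vectors of the two seeds that it produces. Let $y_u,y_v$ be those of the two seeds that it uses. If a wire of $u$ leaves $g$, then $w_u$ equals $y_u$ at the other end, and otherwise $w_u=0$. Let $\tilde w$ be the cyclic shift with $\tilde w[i+1]=w[i]$, and let $e_1$ be the first unit vector. Then
\begin{equation}\label{eq:back}
y_u=\gamma_ge_1+2\tilde w_u+\tilde w_v,\qquad
y_v=-\gamma_ge_1+\tilde w_u+2\tilde w_v .
\end{equation}
Since the combination is constant, $y_u=0$ whenever $u$ takes a clean seed from its stock.

Call a wire \emph{active} if its coefficient vector is nonzero. Let $K$ be the component of $g^*$ in the multigraph of active wires. The cells along the wires of $K$ are connected in $\Gamma$ for as long as they lie in blocks $i\ge 2$. Components of $\Gamma$ have fewer than $\ln n$ cells, so these cells never reach back to block $2$. For the same reason, no seed with a nonzero coefficient is carried into $K$ from before $t_1$. Hence the degree of a step in $K$ is the number of nonzero vectors among $y_u,y_v,w_u,w_v$.

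At $g^*$ we have $y_u=\gamma_{g^*}e_1\ne0$, so $K$ has an edge. No step has degree $1$, because $y_u+y_v=3(\tilde w_u+\tilde w_v)$. In a coordinate $i\ne1$, the entries of $\tilde w_u,\tilde w_v,y_u,y_v$ have the form
\[
a,\quad b,\quad 2a+b,\quad a+2b .
\]
As $q\ge5$, if two of these vanish then all four do. So at a step of degree $2$, the vectors $\tilde w_u,\tilde w_v,y_u,y_v$ are multiples of $e_1$. A nonzero vector and its shift cannot both be multiples of $e_1$. Therefore no two steps of degree $2$ are adjacent.

Let $K$ have $m$ vertices, $m_2$ of them of degree $2$, and $e$ edges. We have shown that $e\ge2m_2$ and $2e\ge3m-m_2$. Thus $e\ge6m/5$, and the cycle rank of $K$ exceeds $m/5$.

Moreover, $m>k$. Indeed, a wire entering $g^*$ is nonzero in coordinate $1$. If a wire is nonzero in a coordinate $i<k$, then by~\eqref{eq:back} some wire entering its earlier endpoint is nonzero in coordinate $i+1$. This gives a path of $k$ wires going back in time. So the cycle rank of $K$ exceeds $\kappa$.

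Finally, split each step of $K$ at which both participants have active wires into two vertices, one per participant, joined by a new edge. This preserves the cycle rank. Map the new edges to their interaction edges in $\Gamma$, and map each wire to its path of time edges. This maps the binary cycle space of $K$ linearly into that of one component of $\Gamma$. The map is injective, since distinct new edges have distinct images and the wires alone now form disjoint paths. This contradicts Lemma~\ref{lem:dry}.
\end{proof}

Call a sequence of outcomes \emph{perfect} if they are independent, and each is a uniform instruction with probability $2A/q\ge1/6$ and is silent otherwise.

\begin{theorem}\label{thm:warm}
The extractor has $(2A)^{O(1)}$ states, and depends only on $A$ and $c$. Let $A\le\log n$.
\begin{enumerate}
\item[(a)] There is $t^*=O(n\log n)$ such that, under a suitable coupling, the outcomes of steps $t^*+1,\dots,n^{c+1}$ agree w.o.p.\ with a perfect sequence. That sequence is independent of the first $t_0$ interactions and the first $t^*$ outcomes, taken together.
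\item[(b)] If instead every node starts with an independent uniform type, label and full stock, then the outcomes of steps $1,\dots,n^{c+1}$ agree w.o.p.\ with a perfect sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $t^*=t_3+O(n\log n)$ so that w.o.p.\ every node leads between $t_3$ and $t^*$. Every ticket used after $t^*$ was then issued after $t_3$.

Condition on the first $t_1$ steps. The \emph{transcript} lists the later interactions and the values of the refills, except that for a sample it gives only the sampling node and the type of its partner. It determines all labels, seeds, stocks, tickets and outcomes. The omitted partners matter only through the sums in the accumulators. So, given the transcript, the partners that contribute to an unfinished accumulator are independent and uniform within their types.

While the conclusion of Lemma~\ref{lem:labels} holds, the nontrivial Fourier coefficients of a clean refill, given the transcript before it, have modulus at most $n^{-0.2R}=n^{-2c-2}$. The refill is thus within total variation distance $Qn^{-2c-2}$ of uniform. Summing over the steps, at a cost of $O(n^{-c})$ we may replace all clean refills by independent uniform values.

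Obtain the \emph{view} from the transcript by deleting the values of the clean refills and adding the executed symbols. The view determines the outcomes, the sizes of the stocks and the holders of tickets. The probability of a view, given the clean seeds, depends on them only through the affine equations that prescribe the executed symbols. Hence, given the view, the clean seeds are uniform on an affine subspace.

The next pair is uniform and independent of the seeds. Given this pair and the view, the next symbol is an affine function of the seeds. It is therefore either uniform, or an affine combination of the symbols executed earlier. Each executed symbol is, up to a constant, one of the two coordinates of an output, and no coordinate is executed twice. The two coordinates involve disjoint variables with the same coefficients. So after $t^*$ the second alternative gives a combination that Lemma~\ref{lem:indep} excludes w.o.p.

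To define the perfect sequence, copy the actual outcomes until the second alternative first occurs. In that step use the actual pair with an independent uniform symbol, and afterwards use independent outcomes.

(b) Condition on the types and labels, and treat the initial stocks as clean refills. By Hoeffding's inequality, w.o.p.\ each type has at least $n/7$ nodes and the quantities $Y$ in Lemma~\ref{lem:labels} start below $n^{-0.9}$. By Lemma~\ref{lem:drift} they stay below $n^{-0.4}$. A cell of the first block can now be dry only if it is bad, so this block can be included in $\Gamma$. Every seed that is used is clean or arrives along a wire. The proofs above then apply with $t_1=t_2=t_3=t^*=0$.
\end{proof}

\section{Barrier for Removing the Warm-Up}\label{sec:barrier}

We now show that a constant number of states cannot suffice when all nodes start alike. Call a filter \emph{faithful} if, along some infinite sequence of values of $n$, its first $n$ instructions are within total variation distance $o(1)$ of $n$ independent uniform instructions. Suppose that a fixed filter is faithful, and take limits along that sequence.

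Let $f$ be its transition function, and keep only the states generated by $f$ from the initial state. Let $e(a,b)$ be $1$ if an interaction of states $a$ and $b$ emits, and $0$ otherwise. By the law of large numbers for density-dependent processes~\cite{Kurtz,Wormald}, the empirical distribution of states at step $\lfloor tn\rfloor$ converges in probability, uniformly for $t\le1$, to the solution $p(t)$ of
\[
p_d'=2\sum_{f(a,b)=d}p_ap_b-2p_d .
\]
For $t>0$ all coordinates of $p(t)$ are positive, by induction on the generation of the states. Define the \emph{rate} $r(t)=\sum_{a,b}p_a(t)p_b(t)e(a,b)$. The number of instructions emitted by step $tn$, divided by $n$, converges in probability to $\int_0^tr$. The rate is continuous, $r(0)=0$, and $r(t)>0$ for $t>0$, since the filter does emit.

A \emph{pattern} $\tau$ is a tree with $m$ ordered edges. Give its vertices independent states with distribution $p$, and let them interact along the edges in order. Let $Z_\tau(p)$ be the probability that all $m$ interactions emit.

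\begin{lemma}\label{lem:pattern}
For every pattern $\tau$ with $m$ edges and every $0<t<1$, we have $Z_\tau(p(t))=r(t)^m$.
\end{lemma}

\begin{proof}
An \emph{occurrence} of $\tau$ in a list of pairs is an injection of its vertices into the nodes, together with increasing positions at which the images of its edges appear. A list of $xn$ independent uniform pairs has $(1+o(1))n(2x)^m/m!$ occurrences in expectation. The variance is $O(n)$, because occurrences without a common position are independent, and two occurrences with a common position form a connected graph.

Let $X$ count the occurrences among the pairs that emit between steps $tn$ and $(t+h)n$, where $t+h<1$. By faithfulness and the monotonicity of the count,
\[
X/n\to\frac1{m!}\Bigl(2\int_t^{t+h}r\Bigr)^m
\]
in probability. Since $X$ is at most the count in the whole schedule of this interval, $X/n$ has a bounded second moment. So $\E X/n$ has the same limit.

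Now condition on one occurrence in the schedule of this interval. With probability $1-O(h)$ its nodes have no other interaction in the interval. The joint distribution of their states at step $tn$ tends to that of independent draws from $p(t)$. Hence
\[
\E X/n=\frac{(2h)^m}{m!}\bigl(Z_\tau(p(t))+O(h)\bigr)+o(1).
\]
Compare the two expressions and let $h\to0$.
\end{proof}

The next proof borrows the principle that fixed points of belief propagation are critical points of a free energy~\cite{YFW}.

\begin{theorem}\label{thm:barrier}
Fix $A\ge1$. If the first $n$ instructions of a filter $\mathcal F_n$ on $n$ nodes are within total variation distance $o(1)$ of independent uniform ones, then the number of states of $\mathcal F_n$ tends to infinity.
\end{theorem}

\begin{proof}
There are finitely many filters of each size, so otherwise some fixed filter is faithful. For real vectors indexed by its states, define the multilinear form
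\[
\Phi(x_1,x_2,y_1,y_2)=\sum_{a,b}e(a,b)\,x_1(a)\,x_2(b)\,y_1(f(a,b))\,y_2(f(b,a)).
\]
Call its first two arguments \emph{inputs} and the last two \emph{exits}. Fix $0<t<1$, and write $p=p(t)$ and $r=r(t)$.

Join $m$ copies of $\Phi$ into a tree by contracting exits with inputs. Put $p$ on the remaining inputs and the all-ones vector $\mathbf1$ on the remaining exits. If we follow each input through the exit with the same index, the tree decomposes into $m+1$ strands. Take the strands as vertices and the copies of $\Phi$, in a topological order, as edges. This is a pattern $\tau$, and the value of the contraction is $Z_\tau(p)=r^m$.

Let $\mathcal X\ni p$ and $\mathcal Y\ni\mathbf1$ be the smallest sets with the following property: for all $x_1,x_2\in\mathcal X$ and $y_1,y_2\in\mathcal Y$, the gradients at $(x_1,x_2,y_1,y_2)$ satisfy
\[
r^{-1}\nabla_{y_i}\Phi\in\mathcal X,\qquad r^{-1}\nabla_{x_i}\Phi\in\mathcal Y\qquad(i=1,2).
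\]
For $x\in\mathcal X$ and $y\in\mathcal Y$, the inner product $\langle x,y\rangle$ is a contraction as above, divided by $r^m$. Thus $\langle x,y\rangle=1$. All these vectors are nonnegative, and they are bounded because $\langle x,\mathbf1\rangle=\langle p,y\rangle=1$ and $p>0$.

The closed convex hulls of $\mathcal X$ and $\mathcal Y$ are therefore compact. By multilinearity they have the same closure property and the same inner products. Brouwer's theorem gives $x_1,x_2,y_1,y_2$ in these hulls with
\[
\nabla_{y_i}\Phi=rx_i,\qquad\nabla_{x_i}\Phi=ry_i\qquad(i=1,2).
\]
These are the Lagrange conditions for a critical point of $\Phi$ on the smooth manifold $\langle x_1,y_1\rangle=\langle x_2,y_2\rangle=1$. The critical value is $\langle\nabla_{y_1}\Phi,y_1\rangle=r$.

Neither $\Phi$ nor the manifold depends on $t$, and by Sard's theorem the critical values form a null set. But $r(t)$ takes every value in some interval $(0,r_0)$, a contradiction.
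\end{proof}

\section{Improvement to an \texorpdfstring{$\langle O(T+\log n),\,s\log^{o(1)}n\rangle$}{Efficient} Protocol}\label{sec:cold}

Let $A$ be a constant. The final filter has three components. The extractor supplies instructions to a \emph{gate}, which passes some of them on and keeps the others for its own use. A \emph{ladder} selects the nodes that drive the gate's timer, and also ensures that the simulation can never be stuck. Put
\[
\nu=\lceil\log\log n\rceil,\qquad D=\nu+8c+2,\qquad L=\lceil\sqrt D\rceil .
\]

\paragraph{Power of two choices.}
In both the ladder and the gate, each node has a nonnegative integer \emph{height}. In an interaction a height rises by at most one, and only if the partner is at least as high. As in~\cite{ABKU,Mitz}, the number of high nodes decays doubly exponentially. The next lemma is the common last step of the two analyses.

\begin{lemma}\label{lem:top}
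Suppose that w.o.p., from step $t$ on, $O(n^{0.6})$ nodes have height more than $\nu$, and every node has height $0$ at some time in every window of $w=O(n\log n)$ steps. Then w.o.p.\ all heights are less than $D$ from step $t+2w$ on. If all heights are $0$ at step $t$, this holds from step $t$ on.
\end{lemma}

\begin{proof}
A node of height more than $j$ has, in the last $w$ steps, taken part in an interaction in which both heights were at least $j$. For $j=\nu+1$ a step is of this kind with probability $O(n^{-0.8})$. So w.o.p., after one window, at most $n^{1/4}$ nodes have height more than $\nu+1$. For $j=\nu+2$ the probability is then at most $n^{-3/2}$. A given window contains $8c$ such steps with probability at most $(wn^{-3/2})^{8c}\le n^{-2c-1}$. Reaching height $D$ requires $8c$ of them in one window. If all heights start at $0$, the windows can be truncated at $t$.
\end{proof}

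\paragraph{The ladder.}
Each node has a \emph{level} in $\{0,\dots,D\}$, initially $0$. In every interaction, equal levels both increase by one modulo $D+1$, and unequal levels are both \emph{reset} to $0$. This is the climbing rule of G\k{a}sieniec et al.~\cite{GGS}. A node that reaches level $h=\nu-5$ before its first reset joins the \emph{junta}, much as in~\cite{GS,BEFKKR}. A node that reaches level $D$ sets a permanent flag \fail, which is broadcast.

\begin{lemma}\label{lem:ladder}
W.o.p., no flag is set, and the junta is final by step $t_0$ and has between $1$ and $n^{0.99}$ members.
\end{lemma}

\begin{proof}
Let $Y_i$ be the fraction of nodes at level $i$. For $i\ge1$ its drift is at most $2(Y_{i-1}^2-Y_i)/n$. Since $Y_0\le1-Y_1$, Lemma~\ref{lem:drift} with $a=0.39$ gives $Y_1\le b_1=0.4$ at all times. Put $b_i=\max\{1.25b_{i-1}^2,n^{-0.4}\}$. The same lemma with $a=0.9b_i$ gives, inductively,
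\[
Y_i\le b_i\le\max\{2^{-2^{i-1}},n^{-0.4}\}.
\]
So $O(n^{0.6})$ nodes are above level $\nu$. A node visits level $0$ within any $D+1$ of its interactions. By Lemma~\ref{lem:top}, no flag is set.

Membership in the junta is decided in a node's first $h$ interactions, hence by step $t_0$. We have $(\log n)/32\le2^h\le(\log n)/16$. A step creates nodes of level $h$ with probability at most $Y_{h-1}^2\le n^{-1/64}$, which gives the upper bound.

For the lower bound, suppose that at some time there are $\phi n$ nodes at level $i<h$ that were never reset, with $\phi\ge n^{-0.3}$. Consider the next $n/8$ steps. The following statements hold with probability $1-n^{-\omega(1)}$, by Chernoff bounds. At most a third of these nodes interact. Each step therefore pairs two of the others with probability at least $0.4\phi^2$, and at least $\phi^2n/11$ nodes are promoted in this way. Of the first $\phi^2n/11$, at most a third interact again. So at least $\phi^2n/20$ nodes end at level $i+1$ without a reset. Starting from $\phi=1$, the fractions stay above $20^{-2^h}>n^{-0.3}$ up to level $h$.
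\end{proof}

\paragraph{The gate.}
The gate is a randomized protocol. We first describe it with explicit bits, and compress its states afterwards. A node $u$ has a \emph{timer} $\theta_u\in\{0,\dots,M\}$, where the constant $M$ is chosen later, and it is \emph{awake} if $\theta_u=M$. It also has a \emph{load} $\ell_u\in\{0,\dots,D\}$ and $2D$ bits. Of these, $f_u=2D-\ell_u$ are \emph{fresh} and lie in slots $1,\dots,f_u$. The other $\ell_u$ are \emph{spent} and form a multiset. Timers, loads and bits are initially $0$.

The slots of a node are divided into consecutive \emph{groups} of at most $L$ slots, as few groups as possible. Before every instruction, the fresh bits within each group are permuted uniformly at random. An instruction with initiator $u$ and responder $v$ then has one of two effects, selected by its coin.

\begin{itemize}
\item With probability $1/100$ it is a \emph{test}, and carries a uniform $a\in[A]$. Each participant raises its timer to its partner's old value if that is larger. A junta member does the same with the partner's old value plus one, capped at $M$.

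Unless both loads equal $D$, the participant with the smaller load ($u$ in a tie) reads its last fresh bit, which becomes spent. If the bit is $1$, the gate emits $(u,v,a)$. If the reader is awake, it then overwrites this spent bit with $1$.

\item Otherwise it is a \emph{return}, and carries uniform $i,j\in[2D]$. It is \emph{effective} if $\ell_u\ge1$, $i\le f_u+1$ and $j\le f_v$, and it does nothing if it is not. In an effective return, $u$ moves its smallest spent bit into the new fresh slot $f_u+1$. It exchanges the content of this slot first with slot $j$ of $v$, and then with its own slot $i$.
\end{itemize}

In the next two lemmas the gate receives independent uniform instructions, and a step means one instruction. It starts with all bits $0$, arbitrary loads and timers, and a fixed nonempty junta.

\begin{lemma}\label{lem:loads}
There is a constant $C_1$, independent of $M$, such that w.o.p.\ all loads are less than $D$ from step $C_1n\ln n$ on, and every load is $0$ at some time in every window of $C_1n\ln n$ steps.
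\end{lemma}

\begin{proof}
In one step a positive load rises with probability at most $0.02/n$, and falls with probability at least $0.2/n$. So the drift of $2^{\ell_u}$ is at most $-0.08\cdot2^{\ell_u}/n$ while $\ell_u>0$. As $2^D=O(\log n)$, Markov's inequality gives the claim about windows.

For $i\ge0$ let $Y_i=\frac1n\sum_{u:\ell_u>i}(2^{\ell_u-i}-1)$, and let $Y_{-1}=1$. The fraction of loads that are at least $i$ is at most $Y_{i-1}$. A load rises from $i$ only in a test of two such nodes. Thus the drift of $Y_i$ is at most
\[
(0.01\,Y_{i-1}^2-0.08\,Y_i)/n .
\]
Put $b_{-1}=1$ and $b_i=\max\{2^{-2^i},n^{-0.4}\}$ for $i\ge0$. Once $Y_{i-1}\le b_{i-1}$, the drift is at most $-0.04Y_i/n$ whenever $Y_i>b_i/2$. By halving, $Y_0\le b_0$ after $O(nD)$ steps. For $i\ge1$ we have $Y_i\le Y_{i-1}$, so $Y_i\le b_i$ after another $O(n2^i)$ steps. Hence $Y_\nu\le n^{-0.4}$ after $O(n\log n)$ steps in total, and Lemma~\ref{lem:top} applies.
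\end{proof}

\begin{lemma}\label{lem:gate}
Let $\delta$ be the probability that some node is awake by step $C_1n\ln n$. The first $n^c$ instructions emitted by the gate are within total variation distance $\delta+O(n^{-1/4})$ of independent uniform ones. With probability $1-O(n^{-1/4})$, for all $m\le n^c$, the $m$th is emitted within $O(m+n\log n)$ steps.
\end{lemma}

\begin{proof}
Let $F$ be the number of fresh bits in the population, so that $Dn\le F\le2Dn$. Let $F_b$ of them have value $b$. We compare the gate with an \emph{ideal gate}, which differs in one respect. In an effective return, it skips the exchange with $v$ with probability
\[
\varepsilon=\frac{f_u+1}{F+1}\in\Bigl[\frac1{2n},\frac2n\Bigr].
\]
Loads and timers evolve identically in the two gates.

\emph{The ideal gate treats all pairs alike.}
Let the \emph{record} list $(u,v,a)$ and the bit read for each test. For a return it lists only $u$ and whether the return is effective. The record determines the loads, timers and spent bits, and also $F_0$ and $F_1$. We claim that, given the record, the fresh bits are arranged uniformly at random in the $F$ fresh slots.

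This holds initially. It is preserved by permuting groups, and by revealing and removing a slot that was chosen independently of the arrangement. In an effective return, the slot $(v,j)$ is uniform among the $F-f_u$ fresh slots of the other nodes, and $i$ is uniform in $[f_u+1]$. By the choice of $\varepsilon$, the returned bit ends in each of the $F+1$ fresh slots with probability $1/(F+1)$. The old bits fill the remaining slots by a bijection that is independent of their values. As in the Fisher--Yates shuffle, the new arrangement is uniform. This proves the claim.

So whenever no load equals $D$, a test emits with probability $F_1/F$ for every choice of $(u,v,a)$. An emitted instruction is then uniform given the earlier record. Nothing is emitted before some node is awake. By Lemma~\ref{lem:loads}, the emitted instructions can be coupled with independent uniform ones, with failure probability $\delta+O(n^{-c})$.

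\emph{The ideal gate opens quickly.}
Tests broadcast the largest timer value in $O(n\log n)$ steps, and the next test of a junta member increases it. So w.o.p.\ all nodes are awake after $O(n\log n)$ steps. One window of Lemma~\ref{lem:loads} later, all spent bits are $1$, and they remain so. From then on $F_0$ never increases, and it falls in each step with probability $F_0/(100F)$.

W.o.p.\ we have $F_0\le Dn/2$ after another $O(Dn)$ steps. Every later step emits with probability at least $1/200$, which gives the time bound. Also, the expectation of $F_0$ shrinks by a factor of at most $1-1/(200Dn)$ per step. So w.o.p.\ all bits are $1$ by step $n\ln^2n$.

\emph{The two gates are close.}
Consider an effective return of the value $b$. Let $p$ be the fraction of the other nodes' fresh bits that equal $b$. Exchanging two equal bits has the same effect as skipping the exchange. Thus the first exchange changes nothing with probability $p$ in the real gate, and with probability $p+\varepsilon(1-p)$ in the ideal gate. Each other result is less likely in the ideal gate by the factor $1-\varepsilon$.

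Define the \emph{cost} of the return as the $\chi^2$-divergence of the real distribution from the ideal one:
\[
\frac{\varepsilon^2(1-p)^2}{p+\varepsilon(1-p)}+\frac{\varepsilon^2(1-p)}{1-\varepsilon}
\le\frac{3\varepsilon^2}{\max\{p,\varepsilon\}}
=O\Bigl(\frac{D}{n(F_b+1)}\Bigr).
\]
The last step uses $p\ge(F_b-2D)/(2Dn)$. The cost bounds the relative entropy of the step, and it is zero once all bits are $1$.

We bound the total cost of the first $n\ln^2n$ steps of the ideal gate. For an integer $K$, the quantity $\min\{F_b,K\}$ rises at every return of $b$ with $F_b<K$. It falls with probability at most $K/n$ per step. So the expected number of those returns is at most $K(1+\ln^2n)$. Summing over $b$ and over the powers of two $K\le4Dn$, the expected total cost is $O(\log^4n/n)$. Therefore the cost of the whole run exceeds $\eta=n^{-2/3}$ with probability $O(n^{-1/4})$.

Finally, let a \emph{hybrid} gate follow the real rule as long as the total cost, including that of the current step, is at most $\eta$. Afterwards it follows the ideal rule. By the chain rule, the relative entropy of its run from the ideal run is at most $\eta$. By Pinsker's inequality, the two runs are within distance $\sqrt\eta$. So the hybrid also exceeds the budget with probability $O(n^{-1/4})$, and until then it agrees with the real gate. Hence the real and ideal runs, with their emitted instructions, are within distance $O(n^{-1/4})$.
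\end{proof}

\paragraph{Complexity.}
Because groups are permuted before every instruction, a node need not store its slots. It stores its load, the number of ones among its spent bits, and the number of ones among the fresh bits of each group. An instruction accesses at most one old fresh slot per participant. The bit in this slot is a uniform draw from at most $L$ bits, and a uniform number in $[L!]$ implements the draw exactly.

The gate therefore has $O(D^2)(L+1)^{\lceil2D/L\rceil}$ states and coin range
\[
A'=100A(2D)^2(L!)^2=2^{O(\sqrt D\log D)}\le\log n .
\]
We drive it by the extractor with coin range $A'$. Together with the ladder, this takes $2^{O(\sqrt D\log D)}$ states.

\paragraph{Correctness.}
If neither participant has \fail\ set, the outcome of an interaction is that of the gate. Otherwise the interaction emits $(u,v,a)$ if $u$ is at level $a+1$, for some $a\in[A]$, and $v$ is at level $1$. In all other cases with a flag set it is silent.

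\begin{lemma}\label{lem:live}
From every configuration of the filter, one can reach a configuration from which any prescribed finite sequence of instructions can be emitted, with no other instruction in between.
\end{lemma}

\begin{proof}
Let two nodes interact repeatedly until they reach level $D$, and broadcast the flag. Let two nodes interact until both are at level $0$. Then let one of them meet every node of nonzero level. Now all nodes are flagged and at level $0$.

To emit $(u,v,a)$, take two other nodes $w,w'$. Let $u$ meet $w$ exactly $a+1$ times, and reset $w$ by a meeting with $w'$. Let $v$ meet $w$ once, and reset $w$ again. All these interactions are silent. A meeting of $u$ and $v$ now emits $(u,v,a)$ and returns all levels to $0$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $A\ge1$ and $c\ge2$. For large $n$ there is a filter with $2^{O(\sqrt{\log\log n}\,\log\log\log n)}$ states, depending on $n$ only through $\lceil\log\log n\rceil$, with the following properties.
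\begin{enumerate}
\item[(a)] Its first $n^c$ instructions are within total variation distance $O(n^{-1/4})$ of independent uniform instructions with coin range $A$.
\item[(b)] With probability $1-O(n^{-1/4})$, for every $m\le n^c$, the $m$th instruction is emitted within $O(m+n\log n)$ steps.
\item[(c)] Its simulation of any always correct protocol with coin range $A$ is always correct.
\end{enumerate}
\end{theorem}

\begin{proof}
It remains to choose $M$ so that the gate stays closed for long enough. By Theorem~\ref{thm:warm}, there is a constant $C_2$ such that w.o.p.\ the gate has received $C_1n\ln n$ instructions between $t^*$ and step $C_2n\ln n$. This constant does not depend on $M$.

The timer is a junta-driven clock as in~\cite{GS}. We need a bound on its speed that also holds during the warm-up, when tests are not uniform. Let $W=\sum_un^{\theta_u/100}$. Whether or not it is a test, an interaction of $u$ and $v$ increases the term of $u$ by at most $n^{\theta_v/100}$, or by at most $n^{(\theta_v+1)/100}$ if $u$ is in the junta. While the junta has at most $n^{0.99}$ members, the drift of $W$ is thus at most
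\[
\tbinom n2^{-1}\bigl(n+n^{0.99}n^{0.01}\bigr)W\le5W/n .
\]
Stop the process if the junta becomes larger. Then $\E W\le n^{1+5C_2}$ at step $C_2n\ln n$. With $M=\lceil100(5C_2+c+1)\rceil$, Markov's inequality and Lemma~\ref{lem:ladder} show that w.o.p.\ no node is awake by then.

W.o.p.\ no flag is set, and the junta is determined by the first $t_0$ interactions. The state of the gate at $t^*$ is determined by these interactions and the first $t^*$ outcomes of the extractor, and all its bits are $0$. By Theorem~\ref{thm:warm}(a), we may replace the later outcomes of the extractor by a perfect sequence independent of this state and of the junta. Lemma~\ref{lem:gate} now applies, and the average of $\delta$ is $O(n^{-c})$. A perfect sequence supplies instructions at rate at least $1/6$, so (a) and (b) follow.

For (c), the simulated states change only by transitions of the simulated protocol. The simulated configuration is therefore always reachable in that protocol, and if it is stable then so is the whole configuration. From any configuration, first apply Lemma~\ref{lem:live}. Then emit a sequence of instructions that takes the simulated protocol to a stable configuration. A stable configuration is thus always reachable, and since the chain is finite, one is reached with probability $1$.
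\end{proof}

\begin{corollary}\label{cor:general}
Suppose that a randomized protocol with $s$ states and constant coin range stabilizes within parallel time $T\le n^{O(1)}$ with probability $1-\delta$. Then a symmetric deterministic protocol with $s\log^{o(1)}n$ states, given $\lceil\log\log n\rceil$, solves the same problem and stabilizes within parallel time $O(T+\log n)$ with probability at least $1-\delta-O(n^{-1/4})$. It is always correct if the original protocol is.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $n^c\ge Tn$.
\end{proof}

Doty et al.~\cite[Theorem 3.1]{DEGSSU} give a nonuniform, always correct majority protocol with $O(\log n)$ states that stabilizes in $O(\log n)$ parallel time with probability $1-n^{-\Omega(1)}$. Its transitions can be taken to be deterministic on ordered pairs. Corollary~\ref{cor:general} with $A=1$ carries it into the model of Ben-Nun et al.~\cite{BKKP}.

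\begin{corollary}
Exact majority has a nonuniform, always correct, symmetric deterministic protocol with $\log^{1+o(1)}n$ states that stabilizes in $O(\log n)$ parallel time with probability $1-n^{-\Omega(1)}$.
\end{corollary}

\end{document}
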